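\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cb}{\mathcal{B}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\title{Private Membership Aggregation\\ by Additive Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private membership aggregation (PMA), a user learns how many of $M$ parties hold a chosen element, while the element and the identities of its holders stay hidden. Nomeir, Vithana and Ulukus bounded the download cost of four variants of this problem, for parties that follow the protocol, have enough databases, and collude and eavesdrop within given limits. Their proof uses three schemes built on cross-subspace alignment. We obtain the same bounds, for the same parameters, from one scheme in which secrets are split into random summands and the user decodes by adding the answers. As in the original schemes, the parties may use private randomness and private links before the query is made. The proof needs no polynomials, matrix inversion or field structure, and works modulo any integer $q>M$. When whole parties collude, the simplification costs a factor of at most $M$ in storage and upload.
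\end{abstract}

\section{Introduction}
Private set operations let several parties answer a question about their sets without disclosing the sets. Information-theoretic schemes for private set intersection (PSI) were derived from private information retrieval (PIR) in \cite{psi,mpsi}, and the threshold version, $K$-PSI, was studied in \cite{kpsi}. Nomeir, Vithana and Ulukus \cite{pma} introduced private membership aggregation (PMA), where the user obtains the exact number of parties that hold an element. In its symmetric form (SPMA), the user must also learn nothing about the other elements. A quantum variant, which counts all elements and has no private query, appears in \cite{qpma}.

The main results of \cite{pma} bound the download cost of PMA and SPMA when databases collude inside a party (type I) and when whole parties collude (type II). The original proof is the only one we know. Following cross-subspace alignment \cite{csa}, it encodes the queries, and in type II the storage, as evaluations of polynomials. The user inverts a Vandermonde matrix to separate the count from interference symbols, which need additional noise for symmetric privacy. There are three schemes and six privacy lemmas.

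In this paper, we prove all of these bounds with one scheme that has no interference to remove. We write the vector of counts as a sum of $M$ vectors and replicate each summand on its own group of databases. Each group is too large for an adversary to see all of its queries. In type I, group $k$ lies \emph{inside} party $k$. In type II, it lies \emph{outside} party $k$, so that every party misses a summand. The type II groups overlap, but a database can add up its replies for all its groups and send a single symbol. This keeps the download cost within the bound without any coding.

The ingredients are classical. Additively split queries go back to Chor et al.\ \cite{chor}, and masks that cancel in a sum are standard in secure summation \cite{benaloh} and symmetric PIR \cite{gikm}. Giving each summand to the complement of a forbidden set is the replicated secret sharing of Ito, Saito and Nishizeki \cite{isn}, which Maurer \cite{maurer} used to simplify multi-party computation. The closest idea is that of Gertner, Goldwasser and Malkin \cite{ggm}, who retrieve from additive shares of a database held by different servers. Disjoint groups with additively masked storage appear in \cite{axstpir}, and the maximum of the collusion and eavesdropping thresholds appears in \cite{ws}. Our contribution is to arrange these tools so that one short argument covers every case of \cite{pma}. No outside result is used in the proof.

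\section{Problem Formulation}\label{model}
There are $M$ parties, and party $i$ runs a set $\cd_i$ of $N$ databases. It holds a subset $\cp_i$ of the messages $W_1,\ldots,W_E$, with incidence vector $P_i\in\{0,1\}^E$. The vectors $P_i$ are independent, and $\mathbb{P}(P_i(m)=1)=p_m$ for all $i$. Write $\Delta=(W_{[E]},P_{[M]})$ for all the data. The user has a uniform index $\theta\in[E]$, independent of $\Delta$, and wants
\begin{align}
\kappa=\sum_{i=1}^M P_i(\theta).
\end{align}

Everyone follows the protocol. The parties have common randomness $\cs$, which is independent of $(\Delta,\theta)$ and unknown to the user. In an initialization phase, independent of $\theta$, they may draw private randomness and communicate over private links. Let $\co_i$ be everything party $i$ knows after this phase: $\cp_i$, $\cs$, and all that it or its databases have drawn or received. The user then sends a query $Q_d$ to database $d$, which computes an answer $A_d$ from $Q_d$ and its storage. Both are empty for an unused database. The user must recover $\kappa$ without error from all the queries $Q$ and answers $A$.

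The adversaries are described by \emph{colluding sets} $\ct$ and \emph{tapped sets} $\cy$ of databases. Here $T\geq1$.
\begin{itemize}
\item \emph{Type I:} $\ct$ consists of at most $T$ databases of one party. Each party may tap the user's links to at most $Y$ databases of other parties.
\item \emph{Type II:} $\ct$ consists of the databases of at most $T$ parties. Party $i$ may tap the user's links to at most $Y_i$ databases of other parties.
\end{itemize}
For every party $i$, colluding set $\ct$, and set $\cy$ tapped by party $i$, we require
\begin{align}
I(\Delta;\co_i\mid\cp_i)&=0,\label{storage}\\
I(\theta,\Delta,\co_{[M]};Q_\ct)&=0,\label{collusion}\\
I(\theta,\Delta,\co_i;Q_\cy,A_\cy)&=0.\label{tapping}
\end{align}
The user must also be unable to locate the element. That is, for every set $J$ of $n\leq\kappa$ parties,
\begin{align}\label{blind}
\mathbb{P}\big(P_i(\theta)=1\ \forall i\in J\mid\theta,Q,A,\kappa\big)=\binom{\kappa}{n}\Big/\binom{M}{n}.
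\end{align}
These conditions define PMA. For SPMA we require in addition
\begin{align}\label{symmetric}
I(\theta,\Delta,Q;A\mid\kappa)=0.
\end{align}
The download cost is $D=\sum_d H(A_d\mid\theta)$, measured in symbols of an alphabet of size $q>M$, and $D^*$ denotes its optimal value.

By the chain rule, conditions \eqref{storage}, \eqref{collusion}, \eqref{tapping} and \eqref{symmetric} imply, respectively, conditions (3)--(4), (5), (7)--(9) and (14)--(15) of \cite{pma}. Averaging \eqref{blind} gives its conditions (12)--(13). As in \cite{pma}, collusion and eavesdropping are separate constraints, so \eqref{tapping} does not include the eavesdropper's own queries.

\begin{remark}
Equation (6) of \cite{pma} writes an answer of party $\ell$ as $A_d=f_d(Q_d,\cp_\ell,\cs)$. The schemes there also use party-private randomness and shares received from other parties \cite[(27), (30)--(33)]{pma}, and our formulation follows those schemes. The literal equation cannot be intended. Suppose that $0<p_m<1$ for all $m$, and that each link may be tapped by a party knowing $\cs$. By \cite[(8)]{pma}, $(Q_d,A_d,\cs)$ is independent of $P_\ell$. The identity $A_d=f_d(Q_d,\emptyset,\cs)$ holds when $P_\ell=0$, and hence holds almost surely. Then no answer depends on the data, and decoding is impossible.
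\end{remark}

\section{Main Results}
The following are Theorems 1--3 of \cite{pma}. They hold in the model of Section~\ref{model} for every $E$ and every integer $q>M$.

\begin{theorem}\label{thm1}
Under type I collusion, if $N\geq\max(T,Y)+1$, then
\begin{align}
D^*_{\text{PMA-I}}\leq M(\max(T,Y)+1).
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Under the hypotheses of Theorem~\ref{thm1}, we also have
\begin{align}
D^*_{\text{SPMA-I}}\leq M(\max(T,Y)+1).
\end{align}
\end{theorem}

\begin{theorem}\label{thm3}
Under type II collusion, let $\mu=\max(TN,Y_1,\ldots,Y_M)$. If $MN\geq N+\mu+1$, then
\begin{align}
D^*_{\text{PMA-II}}\leq D^*_{\text{SPMA-II}}\leq N+\mu+1.
\end{align}
\end{theorem}

\begin{remark}
We work in $\Z_q$, and $q=M+1$ is allowed whatever the number of databases. The proof applies verbatim over any finite field of characteristic greater than $M$, and so over any field in which the schemes of \cite{pma} recover the count.
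\end{remark}

\section{Proposed Scheme}\label{scheme}
Let $x$ be a scalar or vector over $\Z_q$. A \emph{sharing} of $x$ is a tuple, indexed by a given nonempty finite set, that is uniform among the tuples with sum $x$. Each sharing below is drawn with fresh randomness. We use three facts.
\begin{itemize}
\setlength{\itemindent}{1em}
\item[(S1)] \emph{If at least one entry is omitted, the rest are independent and uniform, whatever $x$ is.} Indeed, all entries but any one can be chosen freely, and they determine that one.
\item[(S2)] \emph{Adding a fixed tuple with sum $c$ gives a sharing of $x+c$.} This addition is a bijection from the tuples with sum $x$ to those with sum $x+c$.
\item[(S3)] \emph{Replacing each entry by a sharing of it gives a sharing of $x$.} Each array with sum $x$ comes from exactly one of the equally likely sequences of choices.
\end{itemize}

\subsection{Groups for Type I and Type II}
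We fix public groups of databases $\cb_1,\ldots,\cb_M$, and use only the databases in their union $\cb$.
\begin{itemize}
\item \emph{Type I:} $\cb_k$ is any set of $\max(T,Y)+1$ databases of party $k$.
\item \emph{Type II:} $\cb$ is any set of $N+\mu+1$ databases, and $\cb_k=\cb\setminus\cd_k$.
\end{itemize}
The hypotheses of the theorems say exactly that these choices are possible. Both choices have the following properties.
\begin{itemize}
\setlength{\itemindent}{1em}
\item[(G1)] \emph{No colluding set or tapped set contains a group.} Groups have size $\max(T,Y)+1$ in type I and at least $\mu+1$ in type II.
\item[(G2)] \emph{Each database in $\cb\setminus\cd_i$ belongs to a group disjoint from $\cd_i$.} Take its own group in type I, and $\cb_i$ in type II.
\end{itemize}

\subsection{The Scheme for Both Types}
\subsubsection*{Step 1: Storage and Masks}
Every database in $\cb_k$ stores a vector $V_k\in\Z_q^E$. In type I, $V_k=P_k$. In type II, each party $i$ draws a sharing $(X_{ik})_{k\in[M]}$ of $P_i$ and sends $X_{ik}$ to the databases in $\cb_k$, which store $V_k=\sum_i X_{ik}$. In both cases,
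\begin{align}
\sum_{k=1}^M V_k=\sum_{i=1}^M P_i.
\end{align}
The common randomness $\cs=(S_k)_{k\in[M]}$ is a sharing of $0\in\Z_q$. For each $k$, one database in $\cb_k$ draws a sharing $(Z_{kd})_{d\in\cb_k}$ of $S_k$ and sends the mask $Z_{kd}$ to database $d$.

\subsubsection*{Step 2: Queries and Answers}
For each $k$, the user draws a sharing $(Q_{kd})_{d\in\cb_k}$ of the unit vector $e_\theta\in\Z_q^E$. Database $d\in\cb$ receives $Q_d=(Q_{kd})_{k:\,d\in\cb_k}$ and returns the single symbol
\begin{align}\label{answer}
A_d=\sum_{k:\,d\in\cb_k}\big(V_k^tQ_{kd}+Z_{kd}\big).
\end{align}

\subsubsection*{Step 3: Decoding}
The user adds the answers:
\begin{align}\label{decode}
\sum_{d\in\cb}A_d=\sum_{k=1}^M\big(V_k^te_\theta+S_k\big)=\sum_{i=1}^MP_i(\theta)=\kappa.
\end{align}
Since $q>M$, this residue determines the count. The download cost is at most $|\cb|$, which is the bound in each of Theorems~\ref{thm1}--\ref{thm3}. Privacy is verified in Section~\ref{proofs}, which does not depend on the remarks below.

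\begin{remark}
In type I, each database stores one vector and receives one query vector, and the parties share only $\cs$, as in \cite{pma}. In type II, a database stores and receives up to $M$ vectors, where \cite{pma} needs one. The theorems concern only the download cost.
\end{remark}

\begin{remark}
The limits on the adversaries enter the proof only through (G1). Thus, in type I, a party may tap $Y$ links in \emph{every} other party at once. The same holds for $Y_i<N$ links in type II if $\cb$ is chosen by filling the parties in order. Parties 1 and 2 then each have more than $Y_i$ databases in $\cb$, and every group contains one of these two sets.
\end{remark}

\begin{remark}
The hypothesis of Theorem~\ref{thm3} gives $M\geq T+2$. If each tapped set meets at most $T$ parties, (G1) still holds when $\cb$ consists of one database from each of $T+2$ parties. In that case the type II download cost is at most $T+2$, whatever $N$ is.
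\end{remark}

\begin{remark}
The type II shares in \cite{pma} are also secure against any $N$ databases, not necessarily of one party. To obtain this extra property, use one group $\cb\setminus F$ for each $N$-subset $F$ of $\cb$, and let $k$ range over these groups. Properties (G1) and (G2) persist, and any $N$ databases miss a share of every $P_i$. The download cost is unchanged, but storage and upload grow with the number of groups.
\end{remark}

\section{Conclusions}
The download cost bounds of \cite{pma} for PMA and SPMA follow from additive sharing over $M$ groups of databases. The two collusion types differ only in where the groups lie and how their storage is filled. The queries, answers and decoder are common to both, and the same masks protect the data from the user and from eavesdroppers.

\section{Appendix: Proofs}\label{proofs}
The three lemmas below show that the scheme is an SPMA scheme, and hence a PMA scheme, for both types. Together with \eqref{decode}, they prove Theorems~\ref{thm1}--\ref{thm3}.

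\begin{lemma}
The scheme satisfies symmetric privacy \eqref{symmetric} and hides the holders of the element as in \eqref{blind}.
\end{lemma}

\begin{Proof}
Condition on $\theta$, $\Delta$, $Q$ and $V_{[M]}$. The array $(Z_{kd})$ is independent of these and, by (S3), is a sharing of $0$. The fixed terms $V_k^tQ_{kd}$ sum to $\kappa$, so by (S2) the array $(V_k^tQ_{kd}+Z_{kd})$ is a sharing of $\kappa$. By \eqref{answer}, $A$ is a fixed function of this array. Its conditional law therefore depends only on $\kappa$, which is \eqref{symmetric}.

Since $Q$ is generated from $\theta$ and fresh randomness, it follows that $(Q,A)$ is independent of $\Delta$ given $(\theta,\kappa)$. Given $\theta$, the bits $P_i(\theta)$ are independent and identically distributed. Given also $\kappa$, the holders thus form a uniform $\kappa$-subset of $[M]$. This subset contains $J$ with probability $\binom{M-n}{\kappa-n}/\binom{M}{\kappa}=\binom{\kappa}{n}/\binom{M}{n}$, which is \eqref{blind}.
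\end{Proof}

\begin{lemma}
The initialization satisfies \eqref{storage}.
\end{lemma}

\begin{Proof}
The masks and $\cs$ are jointly independent of the data and its shares. In type I, party $i$ sees nothing else besides $\cp_i$. In type II, it also sees its own sharing of $P_i$ and some shares of each $P_\ell$, $\ell\neq i$. It never receives $X_{\ell i}$, because $\cb_i$ is disjoint from $\cd_i$. By (S1), the shares it receives from other parties are independent and uniform whatever $\Delta$ is. In both types, the law of $\co_i$ given $\Delta$ therefore depends only on $\cp_i$.
\end{Proof}

\begin{lemma}
The scheme satisfies the collusion and eavesdropping constraints \eqref{collusion} and \eqref{tapping}.
\end{lemma}

\begin{Proof}
Condition on $\theta$, $\Delta$ and the whole initialization. By (G1), a colluding or tapped set misses an entry of each of the user's independent sharings of $e_\theta$. By (S1), its queries are uniform. This proves \eqref{collusion}, and shows that $Q_\cy$ is uniform given $(\theta,\Delta,\co_i)$.

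For the tapped answers, condition instead on $\theta$, $\Delta$, $Q$, $\cs$, all shares $X_{\ell k}$ (in type II), and the masks of every group that meets $\cd_i$. This fixes $\co_i$ and all terms $V_k^tQ_{kd}$. The masks of the groups disjoint from $\cd_i$ remain independent sharings. By (G1) and (S1), their entries $Z_{kd}$ with $d\in\cy$ are independent and uniform. By (G2), each answer $A_d$ with $d\in\cy\cap\cb$ has at least one of these entries as a summand, and no entry occurs in two answers. Hence $A_\cy$ is uniform given $(\theta,\Delta,\co_i,Q_\cy)$. Together with the first paragraph, this proves \eqref{tapping}.
\end{Proof}

\end{document}
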